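\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\e}{e}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\dd}{{\rm d}}
\newcommand{\BB}{\mathbb{B}}
\allowdisplaybreaks

\title{Emergence of symmetry from the Airy wave function\\ of the canonical tensor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The canonical tensor model (CTM) of quantum gravity has an exact wave function, a power of a multi-dimensional Airy integral, which is expected to favour tensors with Lie-group symmetries. We prove this for positive cosmological constant and every dimension $N\geq2$, with the integral regulated by a smooth, rapidly decreasing cutoff. As the cutoff is removed, all the probability moves to one explicit family of $O(N-1)$-invariant tensors $P$. The conjugate tensor $Q$, divided by its norm, approaches the tensors of rank one. To show this we solve the constraints for non-zero cosmological constant: they generate linear changes of variables of a cubic form in $N+1$ variables. For $N\geq2$ we also prove that the unregulated wave function has finite norm once the volume of the gauge orbits is divided out. Without this division it is square integrable for negative cosmological constant and not for positive. The derivation rests on a bound for the volume of tensor rank decompositions of zero that cluster around a basis.
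\end{abstract}

\section{Introduction}
The canonical tensor model (CTM)~\cite{ctm} describes quantum gravity by a conjugate pair of real symmetric tensors $Q_{abc}$ and $P_{abc}$, with indices from $1$ to $N$. They obey first-class constraints modelled on those of general relativity. Narain, Sasakura and Sato~\cite{nss} found a solution of the quantum constraints~\cite{quantum} for every $N$. For cosmological constant $\lambda\neq0$ it reads
\begin{equation}\label{eq:psi}
\Psi(P)=\left(\int_{\mathbb{R}^{N+1}}\dd x\,\e^{iS_P(x)}\right)^{R/2},\quad
S_P(x)=P_{abc}\phi_a\phi_b\phi_c+x_0\phi^2-\frac{4x_0^3}{27\lambda},
\end{equation}
where $x=(x_0,\phi)$ and $R=(N+2)(N+3)/2$.

Obster and Sasakura found, by numerical and stationary phase methods, that $\Psi$ has peaks at tensors with Lie-group symmetries~\cite{highlight,emergent}. Such peaks have also been studied in the $Q$-representation~\cite{phase,ks}, where the terms of a tensor rank decomposition of $Q$ are read as the points of a space~\cite{kos}. This is the proposed mechanism by which symmetric spacetimes emerge from the model. However, a high peak may carry little probability, as is noted in~\cite{emergent}, and to weigh the peaks one has to integrate $|\Psi|^2$. A simplified version of this integral is the matrix model of~\cite{ls}, which was related to the volume of tensor rank decompositions in~\cite{counting}. These works leave two questions open:
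\begin{itemize}
\item Does the probability concentrate on symmetric tensors, and on which ones?
\item In what sense can $\Psi$ be normalised?
\end{itemize}

We answer both for $N\geq2$. Let $\Psi_r$ be obtained from~\eqref{eq:psi} by inserting a cutoff $f(x/r)$ in the integral. Here $f$ is any real, even Schwartz function with $f(0)=1$, for instance a Gaussian. For $\lambda>0$ we show that $\|\Psi_r\|^2=r^{3(N-1)/4+o(1)}$ as $r\to\infty$. With probability tending to one, $P$ is then close to a tensor of the form
\begin{equation}\label{eq:Pe}
P^e_{abc}\phi_a\phi_b\phi_c=\frac{\sqrt\lambda}{2}\,(e\cdot\phi)\left(3\phi^2-(e\cdot\phi)^2\right),\qquad e\in S^{N-1},
\end{equation}
and $Q/\|Q\|$ is close to a tensor of the form $e\otimes e\otimes e$. Both are invariant under the group $O(N-1)$ fixing $e$, which is continuous for $N\geq3$. So symmetry does emerge, but a single rank-one term dominates $Q$. For the second question we show that $\Psi$ has finite norm after division by the volume of the gauge orbits, and that its ordinary norm is finite for $\lambda<0$ and infinite for $\lambda>0$.

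The starting point is that the constraints generate the action of $GL(N+1)$ on the cubic form $S_P$. This gives their general local solution for all $N$; in~\cite{nss} general solutions were found only for small $N$ or on symmetric subspaces. Several ingredients come from other areas. For $\lambda>0$, $S_P$ is the standard form of a cubic polynomial in five-dimensional supergravity~\cite{gst,dwvp}. Lindemann~\cite{lindemann} studied how this form depends on a base point, and found the geometry corresponding to~\eqref{eq:Pe} as a limit at a regular boundary. Our task is to control such limits over all cubic forms at once, including the nearly singular ones, where the Airy integral can be large. For this we adapt the broad--narrow method of Bourgain and Guth~\cite{bg}. The covariance and differential identities of Airy-type integrals are described in~\cite{ms}, and related moments occur in Tarry's problem~\cite{bgzz}.

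Section~\ref{sec:forms} solves the constraints and introduces a quantity $G(\alpha)$ which governs all later estimates. Section~\ref{sec:limit} derives the limiting distributions from the finiteness of $G(\alpha)$, and section~\ref{sec:conv} proves this finiteness by counting tensor rank decompositions. Section~\ref{sec:norm} treats the wave function without cutoff, and section~\ref{sec:concl} discusses the results. Three lemmas and the standard results we use are collected in the appendices.

\section{The wave function and the space of cubic forms}\label{sec:forms}
Throughout, $N\geq2$, $\lambda\neq0$, $n:=N+1$ and $\mu:=-4/(27\lambda)$. We identify symmetric tensors with cubic forms and use the Euclidean tensor norm. The real cubic forms $C$ on $\mathbb{R}^n$ form a space of dimension $d=\binom{n+2}{3}$. Since $3d/n=R$, the substitution $C\to C\circ g$ multiplies the Lebesgue measure $\dd C$ by $|\det g|^R$. We write $\dd g$ for the Haar measure of $GL(n,\mathbb{R})$ and $\BB$ for the closed unit ball of $\mathbb{R}^n$. The symbol $\lesssim$ hides constants that may depend on $N$, $\lambda$, $f$ and small parameters $\eta,\theta$, but not on $r$, $P$ or $C$.

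In the conventions of~\cite{emergent}, the constraints are the generators of $SO(N)$ and
\begin{equation*}
\hat{\mathcal H}_a=\tfrac12\left(\hat P_{abc}\hat P_{bde}\hat Q_{cde}-\lambda\hat Q_{abb}+iR\hat P_{abb}\right).
\end{equation*}
In the $P$-representation $T_{abc}\hat Q_{abc}=6i\partial_T$, where $\partial_T$ is the derivative in the direction of the symmetric tensor $T$. The $Q$-representation is thus obtained by a Fourier transform. For a lapse vector $\xi$ we have
\begin{equation}\label{eq:H}
\xi_a\hat{\mathcal H}_a=3i\left(\partial_{X_\xi}+\tfrac R6\xi_aP_{abb}\right),\quad
X_\xi(\phi)=\xi_aP_{abc}P_{bde}\phi_c\phi_d\phi_e-\lambda(\xi\cdot\phi)\phi^2.
\end{equation}

\begin{proposition}\label{prop:solve}
The map $(P,g)\mapsto S_P\circ g$ is a submersion. A $C^1$ function $\Psi(P)$ solves the constraints if and only if $|\det g|^{-R/2}\Psi(P)$ is locally constant on its fibres. In particular, every $C^1$ function of cubic forms with
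\begin{equation}\label{eq:cov}
F(C\circ g)=|\det g|^{-R/2}F(C)
\end{equation}
gives a solution $\Psi(P)=F(S_P)$, and locally all solutions arise in this way.
\end{proposition}
\begin{proof}
The tangent vector $(\delta P,\delta g)=(T,-Zg)$ is sent to $(T-Z\cdot S_P)\circ g$, where $(Z\cdot S_P)(x)=\nabla S_P(x)\cdot Zx$. Write $Z(x_0,\phi)=(zx_0+\beta\cdot\phi,\ \alpha x_0+L\phi)$. The terms of $Z\cdot S_P$ containing $x_0$ are
\begin{equation*}
3\mu z\,x_0^3+x_0^2\,(3\mu\beta+2\alpha)\cdot\phi+x_0\left(z\phi^2+2\phi^TL\phi+3P_{abc}\alpha_a\phi_b\phi_c\right).
\end{equation*}
They can be prescribed freely, so the map is a submersion. Put $\alpha=-\frac29\xi$. These terms vanish exactly when $z=0$, $\beta=-\lambda\xi$, and $L_{bc}-\frac13\xi_aP_{abc}$ is antisymmetric. The antisymmetric part gives the rotations of $P$. The rest gives $T=Z\cdot S_P=X_\xi$ and ${\rm tr}\,Z=\frac13\xi_aP_{abb}$. Along this vector the derivative of $|\det g|^{-R/2}\Psi$ is proportional to $\partial_{X_\xi}\Psi+\frac R2({\rm tr}\,Z)\Psi$, which is~\eqref{eq:H}.
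\end{proof}

Let $\mathcal D(C)$ be the discriminant. It is a homogeneous polynomial of degree $k_0=n2^{n-1}$ which vanishes exactly when $C$ has a non-zero complex critical point, and $\mathcal D(C\circ g)=(\det g)^{3k_0/n}\mathcal D(C)$~\cite{gkz}. We call $C$ non-singular if $\mathcal D(C)\neq0$. In that case $\Ai(C):=\int\dd x\,\e^{iC(x)}$ exists as an oscillatory integral and is real, see appendix~\ref{app:facts}. The state~\eqref{eq:psi} corresponds to $F=\Ai^{R/2}$, where we fix $(-1)^{R/2}=i^R$.

Next we describe the fibres. Call a pair $(P,g)$ a \emph{frame}, and put $C=S_P\circ g$. There is a unique unit vector $\omega$ with $g\omega=(s,0)$ and $s>0$. Take orthonormal coordinates $(t,y)$ with $t$ along $\omega$, and write
\begin{equation*}
g(t,y)=(st+v\cdot y,\ My),\qquad C=at^3+t^2\,u\cdot y+t\,y^Thy+c(y).
\end{equation*}
Let $M=O\Gamma^{1/2}$ with $O\in O(N)$ and $\Gamma=M^TM$. Comparing coefficients gives
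\begin{equation}\label{eq:frame}
\begin{gathered}
a=\mu s^3,\qquad u=3\mu s^2v,\qquad h=s(\Gamma+3\mu vv^T),\\
c(y)=P(My)+\mu(v\cdot y)^3+(v\cdot y)\,y^T\Gamma y.
\end{gathered}
\end{equation}
In particular $s\Gamma=h-uu^T/(3a)$. Frames therefore correspond to triples $(C,\omega,O)$ with $\omega$ in the set $\Sigma_C\subset S^N$ where $a/\mu>0$ and $h-uu^T/(3a)>0$. The Hessian of $C$ at $\omega$ is twice the matrix in
\begin{equation*}
\Theta:=\det\begin{pmatrix}3a&u^T\\u&h\end{pmatrix}=3a\det(s\Gamma).
\end{equation*}
For $\lambda>0$, $\Sigma_C$ is thus the set where $C<0$ and the Hessian has one negative and $N$ positive eigenvalues. For $\lambda<0$ it is the set where the Hessian is positive definite. By proposition~\ref{prop:solve}, time evolution keeps $C$ fixed and moves $\omega$ in $\Sigma_C$.

We also need the measure in these variables, and drop constant factors. The Lebesgue measure on the last $N$ rows of $g$ is $|\det M|\,\dd M\,\dd\omega=\dd\Gamma\,\dd O\,\dd\omega$, and the system~\eqref{eq:frame} is triangular. Hence
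\begin{equation*}
\dd g=|\det g|^{-n}\,\dd s\,\dd v\,\dd\Gamma\,\dd O\,\dd\omega,\qquad
\dd C=s^{R-1}|\det M|^{R-n-1}\,\dd s\,\dd v\,\dd\Gamma\,\dd P.
\end{equation*}
Using $|\det g|=s|\det M|\propto|a|^{-n/6}|\Theta|^{1/2}$, we find
\begin{equation}\label{eq:measure}
|\det g|^R\,\dd g\,\dd P\propto\dd C\,\dd\tau_C\,\dd O,\qquad
\dd\tau_C:=|a|^{-n/2}|\Theta|^{1/2}\,\dd\omega.
\end{equation}
A displacement $\dd\omega$ is generated by a lapse proportional to $M\dd\omega/s$. So $\dd\tau_C\propto s^{-N}|\det M|\,\dd\omega$ is the volume element of the gauge orbits defined by the Euclidean norm of the lapse.

Finally we define a quantity that measures the part of an Airy integral which cannot be confined near a hyperplane. Fix $\kappa>0$ so small that $\{x\in\BB:|x_0|\leq2\kappa\}$ has at most half the volume of $\BB/(2\sqrt n)$. Let
\begin{equation}\label{eq:G}
\mathcal B(C):=\inf_{|\ell|=1}\sup_F\left|\int\dd x\,F\e^{iC}\right|,\qquad
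G(\alpha):=\int\dd C\,(1+\|C\|)^\alpha\,\mathcal B(C)^R,
\end{equation}
where $F$ runs over the functions with $\|F\|_{C^{n+1}}\leq1$ supported in $\{x\in\BB:|\ell\cdot x|\geq\kappa\}$. The function $\mathcal B$ is positive, bounded and continuous. A factor $\e^{iC'}$ can be absorbed into $F$, so
\begin{equation}\label{eq:local}
\mathcal B(C+C')\lesssim\mathcal B(C)\qquad\text{for }\|C'\|\lesssim1.
\end{equation}

\section{Derivation of the limiting distributions}\label{sec:limit}
In this section $\lambda>0$, and we use that $G(\alpha)$ is finite for $\alpha<N$, which is proposition~\ref{prop:G}. The plan is to bound the wave function by an integral over frames, to find the frames that dominate this integral, and to read off $P$ and $Q$ from them.

For $r\geq1$ and small $\eta>0$, define a measure on $\{g:\|g\|\leq2\sqrt n\,r\}$ by
\begin{equation}\label{eq:m}
\dd m_C(g):=\left(\frac{r^n}{|\det g|}\right)^\eta|\det g|^R\,\mathcal B(C\circ g)^R\,\dd g.
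\end{equation}
Let $\sigma(g)$ be the second largest singular value of the last $N$ rows of $g$, that is, of $M$. Put $A^R:=\int\dd m_C$ and $A_\sigma^R:=\int\sigma^R\,\dd m_C$, and consider
\begin{equation}\label{eq:phiY}
\varphi:=\int\dd x\,f(x/r)\e^{iC},\qquad Y_{abc}:=\int\dd x\,\phi_a\phi_b\phi_c\,f(x/r)\e^{iC}.
\end{equation}
We write $Y\wedge Y'$ for the tensor with components $Y_{abc}Y'_{def}-Y_{dbc}Y'_{aef}$. If $f$ is supported in $\BB$, lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:dom}
|\varphi|\lesssim A,\qquad\|Y\|\lesssim r^3A,\qquad\|Y\wedge Y\|\lesssim r^5AA_\sigma.
\end{equation}

We apply this to $C=S_P$, so we have to understand the measure $\dd m_{S_P}(g)\,\dd P$ on frames. Besides $\Theta$ we need a second homogeneous polynomial in $(a,u,h,c)$,
\begin{equation*}
J:=\frac{\dd}{\dd\epsilon}\,\mathcal D\left(C+\epsilon(u\cdot y)^3\right)\Big|_{\epsilon=0}.
\end{equation*}
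The product $\Theta J$ does not vanish identically on $a=0$. To see this take
\begin{equation}\label{eq:fermat}
C_F=\sum_jx_j^3,\qquad\omega_F\propto(-N^{1/3},1,\ldots,1).
\end{equation}
Here $a=0$, $\Theta\neq0$ and $u\cdot y=3\sum_j\omega_{F,j}^2x_j$. The derivative of $\log\mathcal D$ at $C_F$ is invariant under permuting the coordinates and multiplying them by cube roots of unity. It is therefore a multiple of the sum of the coefficients of the $x_j^3$, and the multiple is non-zero by Euler's identity. Hence $J\propto\sum_j\omega_{F,j}^6\neq0$.

For small $\theta>0$, call a frame \emph{typical} if
\begin{equation}\label{eq:typical}
\|C\|\leq r^\theta,\qquad r^{-\theta}\leq r^{3/2}|a|\leq r^\theta,\qquad|\Theta J|\geq r^{-\theta}.
\end{equation}

\begin{proposition}\label{prop:mass}
Let $\gamma=3(N-1)/4$. The total mass of $\dd m_{S_P}(g)\,\dd P$ is $\lesssim r^{\gamma+n\eta}$. The frames that are not typical have mass $\lesssim r^{\gamma+n\eta-c_0\theta}$, where $c_0>0$ depends only on $N$.
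\end{proposition}
\begin{proof}
We have $|a|\leq\|C\|$ and $|\Theta|\lesssim\|C\|^n$. Moreover $|v|\leq\|g\|\lesssim r$ implies $|u|\lesssim r|a|^{2/3}$. By~\eqref{eq:measure} and the formula for $\det g$, the measure is at most a constant times
\begin{equation*}
r^{n\eta}\,(1+\|C\|)^{n/2}\,\mathcal B(C)^R\,|a|^{-n/2}\,\dd C\,\dd\omega\,\dd O,\qquad\text{restricted to }|u|\lesssim r|a|^{2/3}.
\end{equation*}
Fix $\omega$ and tile the space of $(a,u,h,c)$ by unit cubes. By~\eqref{eq:local}, the suprema of $(1+\|C\|)^{n/2}\mathcal B^R$ over the cubes have a finite sum. Since $n/2+1/4<N$, the cubes meeting $\|C\|>r^\theta$ contribute $\lesssim r^{-\theta/4}$ to this sum.

Now take one cube and fix $a$. With $w=r^{3/2}|a|$, the condition on $u$ holds on a set of measure $\lesssim\min(1,w^{2N/3})\leq\min(1,w^{N/2})$. Integrating over $a$ gives at most a constant times
\begin{equation*}
r^\gamma\int_0^\infty\dd w\,w^{-n/2}\min(1,w^{N/2}).
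\end{equation*}
This integral converges because $n\geq3$, and its part outside $[r^{-\theta},r^\theta]$ is $\lesssim r^{-\theta/2}$. It remains to treat the last condition in~\eqref{eq:typical}. For fixed $a$, the top-degree part of $\Theta J$ is its restriction to $a=0$. By appendix~\ref{app:facts} the condition therefore fails on a set of measure $\lesssim r^{-\theta/k}$, where $k=\deg\Theta J$. The intersection of the two sets has measure $\lesssim\min(1,w^{2N/3})^{3/4}\,r^{-\theta/(4k)}$, which gives the same integral with an extra factor $r^{-\theta/(4k)}$.
\end{proof}

The next proposition describes the typical frames. Let $I(P):=\mathcal D(S_P)$. This polynomial is not identically zero, because the forms $S_P\circ g$ fill an open set.

\begin{proposition}\label{prop:typical}
For small $\theta$ and large $r$, every typical frame satisfies
\begin{equation*}
\min_e\|P-P^e\|\leq r^{-3/4+O(\theta)},\quad\sigma(g)\leq r^{1/4+O(\theta)},\quad\|\nabla I(P)\|\geq r^{3-O(\theta)}|I(P)|.
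\end{equation*}
\end{proposition}
\begin{proof}
By~\eqref{eq:typical}, $|\Theta|$ and $|J|$ are at least $r^{-O(\theta)}$, and $s=r^{-1/2+O(\theta)}$. The positive matrix $s\Gamma=h+uu^T/(3|a|)$ is a rank-one perturbation of $h$. Its largest eigenvalue is at most $r^{3/2+O(\theta)}$, and the others are at most $r^{O(\theta)}$. Their product is $|\Theta/3a|\geq r^{3/2-O(\theta)}$, so all of them are at least $r^{-O(\theta)}$. Dividing by $s$ gives the bound on $\sigma$, and also $\|M^{-1}\|\leq r^{-1/4+O(\theta)}$.

Put $\nu=(M^T)^{-1}v$. From~\eqref{eq:frame},
\begin{equation*}
1+3\mu\nu^2=\frac{\det h}{\det(s\Gamma)},\qquad
P(\phi)=c(M^{-1}\phi)-\mu(\nu\cdot\phi)^3-(\nu\cdot\phi)\phi^2.
\end{equation*}
The first equation shows that $\nu$ is within $r^{-3/2+O(\theta)}$ of $-\frac32\sqrt\lambda\,e$ for a unit vector $e$. At this value the last two terms of $P$ add up to $P^e$, while the first term has norm at most $r^{-3/4+O(\theta)}$.

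Finally let $T(\phi)=(\nu\cdot\phi)^3$, which has bounded norm. Adding $\epsilon T$ to $P$ adds $\epsilon(v\cdot y)^3=\epsilon(u\cdot y)^3/(27\mu a^2)$ to $C$. If $I(P)\neq0$, it follows that
\begin{equation*}
\left|\frac{\partial_TI}{I}\right|=\frac{|J|}{27|\mu|a^2|\mathcal D(C)|}\geq r^{3-O(\theta)}.\qedhere
\end{equation*}
\end{proof}

We can now state the main result. Recall that $\Psi_r=\varphi^{R/2}$, with $C=S_P$ in~\eqref{eq:phiY}.

\begin{theorem}\label{thm:main}
Let $N\geq2$ and $\lambda>0$, and let $f$ be a real, even Schwartz function with $f(0)=1$. Then $\Psi_r$ is square integrable, and $\|\Psi_r\|^2=r^{3(N-1)/4+o(1)}$ as $r\to\infty$. In the state $\Psi_r/\|\Psi_r\|$ the following hold in this limit.
\begin{enumerate}
\item For every $\beta<3/4$, the probability that $\min_e\|P-P^e\|\leq r^{-\beta}$ tends to one.
\item $\log\|Q\|/\log r\to3$ and $\min_e\big\|Q/\|Q\|-e\otimes e\otimes e\big\|\to0$ in probability.
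\end{enumerate}
\end{theorem}
\begin{proof}
Until the last step we assume that $f$ is supported in $\BB$. We always choose $\eta$ after $\theta$ and much smaller.

{\bf Step one}: The norm.\\
By~\eqref{eq:dom} and proposition~\ref{prop:mass}, $\|\Psi_r\|^2\lesssim\int A^R\,\dd P\lesssim r^{\gamma+n\eta}$. For the lower bound, let $\mathcal N$ be a small compact neighbourhood of $C_F$. The action on non-singular forms is proper, so the Haar measure of $\{g:S_P\circ g\in\mathcal N\}$ is bounded independently of $P$. By~\eqref{eq:measure},
\begin{equation}\label{eq:lower}
\|\Psi_r\|^2\gtrsim\int_{\mathcal N}\dd C\int_{\Sigma_C}\dd\tau_C\int\dd O\,\left|\int\dd x\,f(gx/r)\e^{iC(x)}\right|^R.
\end{equation}
At the point~\eqref{eq:fermat} the Hessian has one negative and $N$ positive eigenvalues, and $u\neq0$. Near this point, therefore, $a$ is a coordinate on the sphere and every $\omega$ with $a<0$ lies in $\Sigma_C$. There $|\Theta|\gtrsim1$, and $\|g\|\lesssim|a|^{-2/3}$ by~\eqref{eq:frame}. Restrict to $|a|\geq Kr^{-3/2}$ with a large constant $K$. Then $\|g\|/r$ is small, and the inner integral is close to $\Ai(C_F)=(\int\dd t\,\e^{it^3})^n\neq0$. Integrating $|a|^{-n/2}$ gives $\|\Psi_r\|^2\gtrsim r^\gamma$ for large $r$.

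{\bf Step two}: The distribution of $P$.\\
By~\eqref{eq:dom}, proposition~\ref{prop:mass} and step one, the tensors $P$ that belong to no typical frame have probability $\lesssim r^{n\eta-c_0\theta}\to0$. As $\theta$ is arbitrary, the first claim follows from proposition~\ref{prop:typical}.

{\bf Step three}: The size of $Q$.\\
Since $\nabla\varphi=iY$, we have $\|\hat Q\Psi_r\|^2\lesssim r^6\int A^R\,\dd P$. By Markov's inequality, $\|Q\|\leq r^{3+o(1)}$ in probability.

The lower bound is an uncertainty principle. By step two and proposition~\ref{prop:typical}, the set $E=\{P:I\neq0,\ \|\nabla I\|\geq|I|/\delta\}$ has probability tending to one, for some $\delta=r^{-3+O(\theta)}$. It is covered by the sets $E_j$ on which $I\neq0$ and $|\partial_jI|\gtrsim|I|/\delta$, one for each coordinate of $P$. On a line parallel to the $j$-th axis, every point of $E_j$ is within $O(\delta)$ of a complex root of $I$, so $E_j$ meets the line in measure $\lesssim\delta$. A function of one variable with frequencies at most $\Lambda$ obeys $\sup|F|^2\lesssim\Lambda\int|F|^2$. If $\Pi$ is the projection onto $\|Q\|\leq\Lambda$, this gives the operator bound $\|\Pi1_E\|^2=\|1_E\Pi\|^2\lesssim\delta\Lambda$. Hence
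\begin{equation*}
\|\Pi\Psi_r\|\lesssim\|(1-1_E)\Psi_r\|+\sqrt{\delta\Lambda}\,\|\Psi_r\|.
\end{equation*}
For $\Lambda=r^{3-\epsilon}$ and $\theta$ small compared with $\epsilon$, this is $o(\|\Psi_r\|)$.

{\bf Step four}: The direction of $Q$.\\
The operator $\hat Q\wedge\hat Q$ annihilates $\e^{iS_P(x)}$, and hence $\varphi$. Since $\varphi$ is real and $R\geq10$, the function $\Psi_r$ is $C^2$, and $(\hat Q\wedge\hat Q)\Psi_r$ is a constant times $\varphi^{R/2-2}\,Y\wedge Y$. Fix $\theta$ so small that $\sigma\leq r^{1/2}$ on typical frames. On the other frames $\sigma\lesssim r$, so proposition~\ref{prop:mass} gives $\int A_\sigma^R\,\dd P\lesssim r^{R+\gamma+n\eta-c_0\theta}$. By~\eqref{eq:dom} and H\"older's inequality,
\begin{equation*}
\|(\hat Q\wedge\hat Q)\Psi_r\|^2\lesssim r^{10}\int A^{R-2}A_\sigma^2\,\dd P\lesssim r^{12+\gamma+n\eta-2c_0\theta/R}.
\end{equation*}
So there is a fixed $c_1>0$ such that $\|Q\wedge Q\|\leq r^{6-c_1}$ with probability tending to one. By step three, $\|Q\wedge Q\|/\|Q\|^2\to0$ in probability. The symmetric tensors of unit norm with $Q\wedge Q=0$ are exactly the $e\otimes e\otimes e$, and the second claim follows by compactness.

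{\bf Step five}: General cutoffs.\\
The lower bound~\eqref{eq:lower} did not use the support of $f$. For the upper bounds put $r_j=2^jr^{1+\eta}$, and use a dyadic partition of unity to write $f(x/r)=\sum_{j\geq0}f_j(x/r_j)$ with $f_j$ supported in $\BB$. The $C^{n+1}$ norm of $f_0$ is at most $r^{O(\eta)}$, and for $j\geq1$ that of $f_j$ is smaller than any power of $1/r_j$. By lemma~\ref{lem:chain} and proposition~\ref{prop:mass}, the terms with $j\geq1$ change $\varphi$ and $Y$ by less than any power of $1/r$ in $L^R(\dd P)$. By H\"older's inequality they are negligible in all the estimates above. For $f_0$ those estimates apply with $r_0$ in place of $r$, and lose only factors $r^{O(\eta)}$.
\end{proof}

\section{Convergence and the volume of decompositions}\label{sec:conv}
We now prove that $G(\alpha)$ is finite. An even moment of an Airy integral is, by Fourier transformation, a volume of approximate tensor rank decompositions of zero. This is the kind of quantity studied in~\cite{ls,counting}. The advantage of $\mathcal B$ is that only decompositions clustered around a basis are needed. Lemma~\ref{lem:volume} provides even integers $p_1,\ldots,p_n$ with $\sum_ap_a\leq R-N$, and a radius $\epsilon_0>0$, such that
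\begin{equation}\label{eq:volume}
{\rm vol}\Big\{(x^{a,i}):|x^{a,i}-e_a|\leq\epsilon_0,\ \Big\|\sum_{a=1}^n\sum_{i=1}^{p_a}(-1)^i(x^{a,i})^{\otimes3}\Big\|\leq\delta\Big\}\lesssim\delta^{d-\eta}
\end{equation}
for all $\eta>0$ and $\delta\leq1$. Here $e_1,\ldots,e_n$ is the standard basis, and $\epsilon_0$ may be taken as small as we like.

\begin{proposition}\label{prop:G}
For $N\geq2$ and $\alpha<N$, the quantity $G(\alpha)$ in~\eqref{eq:G} is finite.
\end{proposition}
\begin{proof}
{\bf Step one}: Selecting a basis.\\
Take a finite smooth partition of unity $\{\chi_z\}$ on $\BB$, with $\chi_z$ supported in a ball of radius $\kappa'<\kappa/2$ around a point $z\in\BB$. Let $b_z(C)=\sup_F|\int\chi_zF\e^{iC}|$, where $F$ is supported in $\BB$ and $\|F\|_{C^{n+1}}\leq1$. Suppose $z_1,\ldots,z_{a-1}$ have been chosen, and let $\ell$ be a unit vector orthogonal to them. By~\eqref{eq:G} there is a centre $z_a$ with $|\ell\cdot z_a|\geq\kappa/2$ and $b_{z_a}(C)\gtrsim\mathcal B(C)$. After $n$ steps,
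\begin{equation*}
|\det(z_1,\ldots,z_n)|\geq(\kappa/2)^n,\qquad\mathcal B(C)\lesssim\min_ab_{z_a}(C).
\end{equation*}
There are finitely many such bases, so it suffices to treat one. We use it as the coordinate basis and write $b_a=b_{z_a}$. If $\kappa'$ is small enough, $\chi_{z_a}$ is then supported within $\epsilon_0$ of $e_a$.

{\bf Step two}: Pointwise decay.\\
Let $\rho$ be the largest absolute value of a coefficient of $C$. Suppose the coefficient of some $x_a^2x_b$, where $b=a$ is allowed, exceeds $\sqrt{\epsilon_0}\rho$ in absolute value. Then $|\partial_bC|\gtrsim\rho$ near $e_a$, and an integration by parts gives $b_a\lesssim1/\rho$. Otherwise the largest coefficient belongs to some $x_ax_bx_c$ with distinct indices. Near $e_a$ the Hessian in the variables $(x_b,x_c)$ is then $\pm\rho\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+O(\sqrt{\epsilon_0}\rho)$. The stationary phase bound in these two variables gives $b_a\lesssim1/\rho$ again. Hence $\min_ab_a\lesssim1/\|C\|$.

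{\bf Step three}: The moment.\\
Expanding $F$ in a Fourier series shows that $b_a\lesssim\sum_jc_j|\int F_{a,j}\e^{iC}|$. Here $\sum_jc_j<\infty$, and the functions $F_{a,j}$ are independent of $C$, bounded by one and supported within $\epsilon_0$ of $e_a$. Take a Schwartz function $k(C)\geq0$ which is at least one on the unit ball and has its Fourier transform supported in the unit ball. Since the $p_a$ are even, we can expand the powers and integrate over $C$ first. By~\eqref{eq:volume}, for $\rho\geq1$,
\begin{equation*}
\int\dd C\,k(C/\rho)\prod_a\left|\int F_{a,j_a}\e^{iC}\right|^{p_a}\lesssim\rho^d\rho^{-d+\eta}=\rho^\eta.
\end{equation*}
By Jensen's inequality the same bound holds for $\prod_ab_a^{p_a}$. At least $N$ of the $R$ factors remain, and we estimate them by step two. The integral of $\min_ab_a^R$ over $\rho/2\leq\|C\|\leq\rho$ is therefore $\lesssim\rho^{\eta-N}$. Summing over dyadic $\rho$ completes the proof.
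\end{proof}

\section{Normalisability without the cutoff}\label{sec:norm}
The ordinary norm counts each universe once for every instant of its history. To divide this out, take a gauge-fixing function $\chi\geq0$ with $\int\dd g\,\chi(C\circ g)=1$ for every non-singular $C$. Such a function exists because the action is proper. For $F$ as in~\eqref{eq:cov} define
\begin{equation*}
\|F\|^2_{\rm phys}:=\int\dd C\,\chi(C)\,|F(C)|^2.
\end{equation*}
This does not depend on $\chi$, since $|F|^2\dd C$ is invariant. Inserting $\int\dd g\,\chi(S_P\circ g)=1$ and using~\eqref{eq:measure}, we obtain
\begin{equation}\label{eq:split}
\int\dd P\,|F(S_P)|^2\propto\int\dd C\,\chi(C)\,|F(C)|^2\,\tau_C(\Sigma_C).
\end{equation}
The two norms thus differ exactly by the volume $\tau_C(\Sigma_C)$ of the gauge orbits.

\begin{theorem}\label{thm:norm}
Let $N\geq2$. Then $\|\Ai^{R/2}\|_{\rm phys}$ is finite. The wave function~\eqref{eq:psi} is square integrable for $\lambda<0$, and is not square integrable for $\lambda>0$.
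\end{theorem}
\begin{proof}
{\bf Step one}: The physical norm.\\
Define
\begin{equation*}
\mathcal B_*(C):=1_{\|C\|\leq2}+\left(\|C\|^{nk_0}\,|\mathcal D(C)|^{-n-n/(3k_0)}\right)^\eta\mathcal B(C)^R.
\end{equation*}
Small negative powers of $|\mathcal D|$ have uniformly bounded integrals over unit cubes. For small $\eta$, therefore, $\mathcal B_*$ is integrable by~\eqref{eq:local} and proposition~\ref{prop:G}. We claim that for non-singular $C$
\begin{equation}\label{eq:claim}
|\Ai(C)|^R\lesssim\int\dd g\,|\det g|^R\,\mathcal B_*(C\circ g).
\end{equation}
Multiplying by $\chi(C)$ and integrating then gives $\|\Ai^{R/2}\|_{\rm phys}^2\lesssim\int\dd C\,\mathcal B_*<\infty$.

The two sides of~\eqref{eq:claim} transform in the same way under $GL(n)$. We may thus assume that $\|C\|=1$, and that every $C'=C\circ g$ satisfies $|\mathcal D(C')|/\|C'\|^{k_0}\leq2|\mathcal D(C)|$. By~\eqref{eq:tail}, $\Ai(C)=\varphi+O(1)$ for a fixed $f$ supported in $\BB$ and a radius $r\geq1$ proportional to $1/|\mathcal D(C)|$. The $O(1)$ term is covered by the first term of $\mathcal B_*$, with $g$ near the identity. Lemma~\ref{lem:chain} gives $|\varphi|^R\lesssim\int\dd m_C$. Our normalisation implies
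\begin{equation*}
r\lesssim\|C'\|^{k_0}/|\mathcal D(C')|,\qquad|\det g|^{3k_0/n}\gtrsim|\mathcal D(C')|,
\end{equation*}
and inserting these bounds in~\eqref{eq:m} proves~\eqref{eq:claim}.

{\bf Step two}: The volume of the gauge orbits.\\
For $\lambda>0$, the computation after~\eqref{eq:lower} shows that $\tau_C(\Sigma_C)=\infty$ and $\Ai(C)\neq0$ for all $C$ near $C_F$. So~\eqref{eq:split} diverges.

For $\lambda<0$ it suffices to bound $\tau_C(\Sigma_C)$ uniformly. Suppose $\Sigma_C$ is not empty, and let $\Omega=\{x:\nabla^2C(x)>0,\ C(x)<1\}$. The Hessian is linear in $x$, so $\Omega$ is convex and $\nabla C$ is injective on it. Polar coordinates and the Cauchy--Schwarz inequality give
\begin{equation*}
\tau_C(\Sigma_C)\propto\int_\Omega\dd x\,(\det\nabla^2C)^{1/2}\leq\big({\rm vol}\,\Omega\cdot{\rm vol}\,\nabla C(\Omega)\big)^{1/2}.
\end{equation*}
For $x,x'\in\Omega$ we have $\nabla C(x)\cdot x'=\frac12x^T\nabla^2C(x')x\geq0$. By convexity, also $\nabla C(x)\cdot x'\leq C(x')+2C(x)\leq3$. Hence $\nabla C(\Omega)$ lies in three times the polar body of the convex hull of $\Omega\cup-\Omega$. By John's theorem the product of the two volumes is bounded in terms of $n$.
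\end{proof}

\section{Conclusions and discussions}\label{sec:concl}
For $\lambda\neq0$, a history of $P$ in the CTM is a path in the set $\Sigma_C$ of a fixed cubic form $C$. For $N\geq2$ the Airy wave function defines a finite measure on these forms modulo $GL(N+1)$. This measure is carried by the non-singular forms, whose symmetry groups are finite. The symmetry in theorem~\ref{thm:main} therefore comes from the histories. For $\lambda>0$ their volume diverges towards the hypersurface $C=0$, and at its generic points $P$ approaches~\eqref{eq:Pe} whatever $C$ is. This resembles the cosmic no-hair theorem of general relativity~\cite{wald}. For $\lambda<0$ the histories have bounded volume, and $|\Psi|^2$ normalises to an ordinary probability density.

The limiting cubic form has more symmetry than the tensor $P^e$. If $\phi_\perp$ is the part of $\phi$ orthogonal to $e$, then
\begin{equation*}
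S_{P^e}=p\,(\phi_\perp^2-pq),\qquad p=x_0+\tfrac32\sqrt\lambda\,e\cdot\phi,\qquad q=\tfrac{4}{27\lambda}\big(x_0-3\sqrt\lambda\,e\cdot\phi\big).
\end{equation*}
This is a Lorentzian quadratic form times a null linear form. It is invariant under a copy of $(\mathbb{R}_+\times O(N-1))\ltimes\mathbb{R}^{N-1}$, the group preserving the flat slicing of $N$-dimensional de Sitter space. This fits the Lorentzian symmetries observed in~\cite{emergent}.

For the geometric interpretation of $Q$, the result is a restriction. In the regulated state with $\lambda>0$, any closed set of directions $Q/\|Q\|$ that contains no rank-one tensor has probability tending to zero. This does not exclude local peaks of the kind studied in~\cite{phase,ks}. It does mean that at fixed $N$ an extended space has to be sought in conditional probabilities, or in the part of $Q$ beyond its leading term. We have not determined that part. Our results also do not cover $\lambda=0$, non-smooth cutoffs, or limits in which $N$ grows with $r$.

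\appendix
\section{Lemmas}
The first lemma compares a regulated Airy integral with $\mathcal B$. The other two prove the volume bound~\eqref{eq:volume}.

\begin{lemma}\label{lem:chain}
If $f$ is supported in $\BB$ and $\|f\|_{C^{n+1}}\leq1$, then~\eqref{eq:dom} holds for every $C$ and $r\geq1$, with constants depending only on $n$ and $\eta$.
\end{lemma}
\begin{proof}
For a centrally symmetric convex body $K$, let
\begin{equation*}
\mathcal G(K)=\{g:\ g\BB/(2\sqrt n)\subset K\subset g\BB\}.
\end{equation*}
This set is compact. By John's theorem it contains a left translate of $\{g:\BB\subset g\BB\subset2\BB\}$, so its Haar measure is bounded below. On $\mathcal G(K)$, $|\det g|$ is comparable to ${\rm vol}\,K$, and $\sigma(g)$ varies by a bounded factor.

Start from $K_0=r\BB$. Given $K_k$, let $g_k$ minimise $\mathcal B(C\circ g)$ on $\mathcal G(K_k)$. Take a unit vector $\ell$ that attains the infimum defining $\mathcal B(C\circ g_k)$ up to a factor two, and put
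\begin{equation*}
\ell_k(x)=\ell\cdot g_k^{-1}x/\kappa,\qquad K_{k+1}=K_k\cap\{|\ell_k|\leq2\}.
\end{equation*}
By the choice of $\kappa$, the volume is at least halved in each step. Let $0\leq\zeta\leq1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. The functions
\begin{equation*}
f_k(x)=f(x/r)\,\big(1-\zeta(\ell_k(x))\big)\prod_{j<k}\zeta(\ell_j(x))
\end{equation*}
then add up to $f(x/r)$ in $L^1$. Write $\varphi=\sum_k\varphi_k$ and $Y=\sum_kY_k$ accordingly.

The function $f_k\circ g_k$ is supported in $\{x\in\BB:|\ell\cdot x|\geq\kappa\}$. Since $g_k\BB\subset2\sqrt nK_k$, we have $\|g_k\|\leq2\sqrt n\,r$ and $\|\ell_j\circ g_k\|\leq4\sqrt n$ for $j<k$. The $C^{n+1}$ norm of $f_k\circ g_k$ is therefore $\lesssim(k+1)^{n+1}$. Let $\bar g_k$ denote the last $N$ rows of $g_k$. Changing variables, we get $Y_k=\bar g_k^{\otimes3}\tilde Y_k$ and
\begin{equation*}
|\varphi_k|+\|\tilde Y_k\|\lesssim w_k:=(k+1)^{n+1}|\det g_k|\,\mathcal B(C\circ g_k).
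\end{equation*}
On $\mathcal G(K_k)$ we have $2^k\lesssim r^n/|\det g|$. By the minimality of $g_k$, it follows that $w_k^R\lesssim(k+1)^{-2R}\,m_C(\mathcal G(K_k))$. Hence $\sum_kw_k\lesssim A$ and $\sum_k\sigma(g_k)w_k\lesssim A_\sigma$, which proves the first two bounds.

For the third, let $j\leq k$. As $K_k\subset K_j$, we have $\|g_j^{-1}g_k\|\leq2\sqrt n$. So $Y_k$ is also the image under $\bar g_j^{\otimes3}$ of a tensor of norm $\lesssim w_k$. Two of the six indices in $Y_j\wedge Y_k$ are antisymmetrised, and therefore
\begin{equation*}
\|Y_j\wedge Y_k\|=\|Y_k\wedge Y_j\|\lesssim r^5\sigma(g_j)\,w_jw_k.
\end{equation*}
Summing over $j\leq k$ finishes the proof.
\end{proof}

For a complex matrix $H$ put $[H]:=\det(1+H^\dagger H)^{1/2}$. Its square is the sum of the squared moduli of all minors of $H$, including the empty one. Integrals over complex variables are with respect to Lebesgue measure.

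\begin{lemma}\label{lem:row}
Let $k\geq2$, $m=(k+2)/2$ and $\rho\geq2$. Let $H'$ be a complex symmetric $k\times k$ matrix with $\|H'\|\lesssim\rho$, and let $H=\left(\begin{smallmatrix}H'&w\\w^T&0\end{smallmatrix}\right)$ with $w=(w_1,w_2)\in\mathbb{C}^{k-2}\times\mathbb{C}^2$. For every $\eta>0$,
\begin{equation*}
\left\|\int\dd w_2\,1_{|w|\leq\rho}\,[H]^{-m}\right\|_{L^2(\dd w_1)}\lesssim\rho^\eta\,[H']^{1-m}.
\end{equation*}
\end{lemma}
\begin{proof}
Write $H'=U\Sigma U^T$ with $U$ unitary and $\Sigma\geq0$ diagonal, and raise the entries of $\Sigma$ below one to one. This changes $[H']$ and $[H]$ by bounded factors. We may thus assume that $L=H'^{-1}$ has norm at most one, and that $[H']$ is comparable to $|\det H'|$. Put $y=Lw$ and $q(y)=y^TH'y$. Then $\det H=-q\det H'$, and deleting row and column $i\leq k$ gives the minor $(y_i^2-L_{ii}q)\det H'$. Hence
\begin{equation*}
[H]\gtrsim|\det H'|\max(1,|y|^2,|q|).
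\end{equation*}
The maximum to the power $-m$ is bounded by a sum of $O(\log\rho)$ dyadic terms $t^{-2m}1_{|y|\leq t,\,|q|\leq t^2}$. By scaling, and since $4m=2(k+2)$, each term contributes at most as much to the norm as the term $t=1$ does without the restriction $|w|\leq\rho$. The square of that contribution is $|\det H'|^2V$, where
\begin{equation*}
V={\rm vol}\left\{(y,\xi):|y|,|y'|,|q(y)|,|q(y')|\leq1\right\},\quad y'=y+L\xi,\quad\xi\in\{0\}\times\mathbb{C}^2.
\end{equation*}
It remains to show that $V\lesssim\rho^\eta$ for every $\eta>0$.

Bound the four conditions by Gaussians, and Fourier transform the last two:
\begin{gather*}
V\lesssim\int_{\mathbb{C}^2}\dd\alpha\,\dd\beta\,\e^{-(|\alpha|^2+|\beta|^2)/4}\,|W(\alpha,\beta)|,\\
W=\int\dd y\,\dd\xi\,\e^{-|y|^2-|y'|^2+i\,{\rm Re}(\alpha q(y)+\beta q(y'))}.
\end{gather*}
By the symmetry between $y$ and $y'$ we may restrict to $|\alpha|\leq|\beta|$. Put $\alpha+\beta=z\beta$, so that $|z|\leq2$. The phase is the real part of $\beta(z\,y^TH'y+2y^T\xi+\xi^TL\xi)$. As a quadratic form in $\xi$ and the last two components of $y$, this has determinant $\beta^4\det(zH'_{22}L_{22}-1)$, where the subscripts denote the lower $2\times2$ blocks. A Gaussian integral with positive damping is at most a constant times the inverse square root of the real determinant of its phase. Thus
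\begin{equation*}
|W|\lesssim|\beta|^{-4}\,|1-z\kappa_1|^{-1}\,|1-z\kappa_2|^{-1},
\end{equation*}
where $\kappa_1,\kappa_2$ are the eigenvalues of $H'_{22}L_{22}$. We also have $|W|\lesssim\rho^4$, because $|L\xi|\gtrsim|\xi|/\rho$. Taking a weighted geometric mean of the two bounds,
\begin{equation*}
V\lesssim\rho^{4\eta}\int\dd\beta\,\frac{\e^{-|\beta|^2/4}}{|\beta|^{2-4\eta}}\int_{|z|\leq2}\dd z\,\prod_{i=1,2}|1-z\kappa_i|^{-1+\eta}.
\end{equation*}
The first integral converges. By the Cauchy--Schwarz inequality the second is bounded uniformly in $\kappa_1,\kappa_2$.
\end{proof}

\begin{lemma}\label{lem:volume}
For $n\geq3$ there are even integers $p_a\geq2$ with $\sum_ap_a\leq R-N$, and $\epsilon_0>0$, for which~\eqref{eq:volume} holds.
\end{lemma}
\begin{proof}
{\bf Step one}: An auxiliary integral.\\
Let $T\in\mathbb{C}^{\binom n3}$ have one entry $T_{abc}$ for each set of three distinct indices. Let $H_a=(T_{abc})_{b,c\neq a}$, with zero diagonal. Call $(m_1,\ldots,m_n)$ \emph{admissible} if
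\begin{equation*}
\int_{|T|\leq\rho}\dd T\,\prod_a[H_a]^{-m_a}\lesssim\rho^\eta\qquad\text{for all }\eta>0,\ \rho\geq2.
\end{equation*}
Admissibility is preserved by permuting or increasing the entries. By H\"older's inequality it is also preserved by replacing any group of entries by their average. We claim that
\begin{equation}\label{eq:vertex}
\big(\underbrace{\tfrac n2,\ldots,\tfrac n2}_{n-3},1,0,0\big),
\end{equation}
whose entries add up to $\binom{n-1}2$, is admissible. For $n=3$ this holds because $[H_1]=1+|T_{123}|^2$.

For $n>3$ use $[H_{n-2}]\geq1+|T_{n-2,n-1,n}|^2$, and integrate over this entry at the cost of a factor $\log\rho$. The other entries with an index $n$ form the last columns of $H_1,\ldots,H_{n-3}$. In each column two entries occur nowhere else, and we integrate these out. Every other entry occurs in exactly two columns, so Finner's inequality bounds the remaining integral by the product of the $L^2$ norms. Lemma~\ref{lem:row} with $k=n-2$ estimates these norms. What is left is the integral for $n-1$ indices with exponents $(\frac{n-2}2,\ldots,\frac{n-2}2,0,0)$. This vector is obtained from~\eqref{eq:vertex} for $n-1$ by averaging the first $n-3$ entries, so the claim follows by induction.

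{\bf Step two}: Even exponents.\\
We need an admissible vector of even integers with sum at most $\binom{n-1}2+1$. It is obtained from~\eqref{eq:vertex} according to the value of $n$ modulo four.
\begin{itemize}
\item $n\equiv0$: raise the entry $1$ to $2$.
\item $n\equiv1$: average the first $n-2$ entries, which become $(n-1)/2$.
\item $n\equiv2$: average the first $n-1$ entries, which become $(n-2)/2$.
\item $n\equiv3$: average the first $n-2$ entries and then the last $n-1$, which become $(n-3)/2$. Raise the first entry to $(n+1)/2$.
\end{itemize}
Put $p_a=m_a+2$. Then $\sum_ap_a\leq\binom{n-1}2+1+2n=R-N$.

{\bf Step three}: The decompositions.\\
Write $x^{a,i}=e_a+u^{a,i}$, allow the $u^{a,i}$ to be complex, and let $\Phi$ be the tensor in~\eqref{eq:volume}. The lowest-order terms of the components $\Phi_{aab}$, including $b=a$, are multiples of the $n^2$ independent linear forms $\sum_i(-1)^iu^{a,i}_b$. For distinct indices, the lowest-order term of $\Phi_{abc}$ is $\sum_i(-1)^iu_b^{a,i}u_c^{a,i}$ plus its two cyclic permutations. On the hyperplane $\sum_i(-1)^iu_i=0$ in $\mathbb{C}^{p_a}$, the form $\sum_i(-1)^iu_i^2$ has rank $m_a$. After a linear change of variables, the ideal of these lowest-order terms is therefore generated by $n^2$ coordinates and, in separate variables, by the quadrics
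\begin{equation*}
q_{abc}=\sum_{i=1}^{m_a}z_b^{a,i}z_c^{a,i}+\sum_{i=1}^{m_b}z_c^{b,i}z_a^{b,i}+\sum_{i=1}^{m_c}z_a^{c,i}z_b^{c,i}.
\end{equation*}
We have $\sum_{a<b<c}T_{abc}q_{abc}=\frac12\sum_{a,i}(z^{a,i})^TH_az^{a,i}$. A Fourier transform in $q$, followed by Gaussian integration over $z$, gives
\begin{equation*}
\int\dd z\,\e^{-|z|^2-\rho^2|q|^2}\lesssim\rho^{-2\binom n3}\int\dd T\,\e^{-|T|^2/4\rho^2}\prod_a[H_a]^{-m_a}\lesssim\rho^{-2\binom n3+\eta}.
\end{equation*}
So the lowest-order terms have log canonical threshold at least $n^2+\binom n3=d$ at the origin. Now replace $u$ by $\epsilon u$ in $\Phi$, and divide each component by its lowest power of $\epsilon$. This family has the threshold of $\Phi$ for all $\epsilon\neq0$, and consists of the lowest-order terms at $\epsilon=0$. By semicontinuity the threshold of $\Phi$ is at least $d$. The real volume bound of appendix~\ref{app:facts} then gives~\eqref{eq:volume}.
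\end{proof}

\section{Necessary results}\label{app:facts}
\subsection{Oscillatory integrals}
Deleting the terms $a$ and $u$ from a form makes it singular at $\omega$. For $\|C\|=1$ it follows that $|\nabla C(x)|\geq\delta|x|^2$, with $\delta\leq1$ proportional to $|\mathcal D(C)|$. Suppose $C$ is non-singular and $F$ has bounded derivatives. In $\int F\e^{iC}$, each integration by parts along $\nabla C/|\nabla C|^2$ then gains a factor $|x|^{-2}$ at infinity. Hence for Schwartz $f$ with $f(0)=1$ and invertible $g$, the integral $\int f(gx)\e^{iC}$ has a limit $\Ai(C)$ as $\|g\|\to0$. The limit is independent of $f$ and locally uniform in $C$, and $\Ai(C\circ g)=|\det g|^{-1}\Ai(C)$.

Now let $f$ be supported in $\BB$ and equal to one on $\BB/2$. For $F(x)=1-f(\delta x)$, each integration by parts gains $\delta^{-2}|x|^{-3}\lesssim|x|^{-1}$. After $n+1$ of them we find, uniformly for $\|C\|=1$,
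\begin{equation}\label{eq:tail}
\Ai(C)=\int\dd x\,f(\delta x)\e^{iC}+O(1).
\end{equation}

\subsection{Inequalities and invariant theory}
\emph{Sublevel sets.} For a polynomial $p$ of degree $k\geq1$, the set $\{|p|\leq\delta\}$ meets each unit cube in measure $\lesssim\delta^{1/k}$. The constant depends only on the top-degree part of $p$. This follows by restricting $p$ to lines in a direction on which that part does not vanish.

\emph{John's theorem.} For every centrally symmetric convex body $K\subset\mathbb{R}^n$ there is a $g$ with $g\BB/\sqrt n\subset K\subset g\BB$.

\emph{Finner's inequality}~\cite{finner}. If each variable occurs in exactly two of the non-negative functions $F_a$, then $\int\prod_aF_a\leq\prod_a\|F_a\|_{L^2}$, each norm being taken in the variables of $F_a$.

\emph{Properness.} Non-singular cubic forms are stable, and $GL(n)$ acts properly on them~\cite{git}. That is, for a compact set $\mathcal N$ of such forms, $\{g:(\mathcal N\circ g)\cap\mathcal N\neq\emptyset\}$ is compact.

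\emph{Log canonical thresholds.} The threshold of a polynomial map $\Phi$ at a point is the supremum of the $c$ for which $\|\Phi\|^{-2c}$ is integrable on a complex neighbourhood of that point. It depends only on the ideal generated by the components, and it is lower semicontinuous in holomorphic families~\cite{dk}. Suppose $\Phi$ and the point are real and the threshold is at least $c$. Then a resolution of singularities over $\mathbb{R}$ gives a real neighbourhood on which ${\rm vol}\{\|\Phi\|\leq\delta\}\lesssim\delta^{c-\eta}$ for every $\eta>0$; see~\cite{saito}.

\end{document}
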